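# Parallel Anchored Dichotomy to Estimate Many Competing Thresholds at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study threshold estimation when $d$ stimuli are shown together and compete for the observer's report. The goal is to find intensities at which every stimulus is reported with its own target probability. Each report probability is an unknown function of all $d$ intensities. We assume that strengthening a stimulus never helps another one and never lowers the expected number of reports. We introduce Parallel Anchored Dichotomy (PAD), which runs $d$ bisections that never communicate. For Hölder continuous observers of unknown smoothness and reachable targets, PAD finds all thresholds simultaneously with simple regret $\mathrm{polylog}(dT)/\sqrt T$ after $T$ trials. Up to logarithms, $d$ interacting thresholds therefore cost no more trials than one, and no more than under a known parametric model. We prove lower bounds that match each coordinate up to logarithms. We also show that if the expected number of reports is allowed to decrease, constant regret requires $\Omega(d/\log d)$ trials, even without noise.

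## 1. Introduction

A basic task of psychophysics is to find the intensity at which an observer detects a stimulus with a given probability. Observers tire quickly, so trials are scarce, and parametric models of their responses may be wrong. Audiffren (2021) showed that a model is unnecessary for a single stimulus. His Dichotomous Optimistic Search (DOS) uses the monotonicity of the psychometric function to reach simple regret $T^{-1/2}$, up to logarithms. The near optimality dimension that slows black-box optimization plays no role in this rate.

Many experiments involve several stimuli. One may display lights across the visual field and ask which were seen, or play several sounds and ask which was the most salient. Such stimuli interact: making one stronger takes reports away from the others. The intensity that puts one stimulus at threshold then depends on all the other intensities. Adaptive methods for multidimensional stimuli usually return to a parametric or Gaussian process model (Watson, 2017; Letham et al., 2022).

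We ask whether the model free approach survives this interaction, and at what cost. The difficulty is that a response rate above target no longer tells a bisection which half to keep. The stimulus may be too strong, or its competitors may be too weak. Moreover, the errors of many coordinates can add up in a single one.

We show that the cost is only polylogarithmic. After formalizing the problem (Section 2), we introduce PAD (Section 4). Let $\mathcal R_i$ be the distance between the report probability of stimulus $i$ at the returned intensities and its target $\mu_i$. For Hölder continuous observers and reachable targets, we prove (Theorem 1 and Corollary 1) that

$$\mathbb E\Big(\max_{i\le d}\mathcal R_i\Big)\le \mathcal O\left(\frac{(\log dT)^2(\log\log T)^2(\log 3d)^{3/2}}{\sqrt T}\right) \tag{1}$$

once $T$ exceeds a constant that depends only on the smoothness. PAD knows neither the smoothness nor which stimuli interact. It never estimates the interactions, and the number of trials can be far smaller than $d$.

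The guarantee also adapts to each target. With high probability, every $\mathcal R_i$ is at most of order $\sqrt{\mu_i/T}+1/T$, up to logarithms. For $\mu_i\ge1/T$ this is optimal even in a known linear model without interactions (Proposition 1). Finally, monotonicity alone does not give (1). If one stimulus can mask more reports than it gains, the required number of trials becomes nearly linear in $d$ or worse (Proposition 2).

## 2. The Joint Threshold Estimation Problem

**Notation.** Let $\mathbb I=[0,1]^d$, let $\Psi:\mathbb I\to[0,1]^d$ be an unknown continuous psychometric function, and let $\mu\in[0,1]^d$ be a known target. In round $t\le T$ the agent chooses $s_t\in\mathbb I$. The observer returns $Y_t\in\{0,1\}^d$, which indicates the reported stimuli, with

$$\mathbb E(Y_t\mid \text{past},s_t)=\Psi(s_t).$$

The coordinates of $Y_t$ may be arbitrarily dependent. This includes *single choice* experiments, where at most one stimulus is reported. The agent finally returns $\hat s\in\mathbb I$, and her simple regrets are $\mathcal R_i=|\Psi_i(\hat s)-\mu_i|$. The case $d=1$ is the problem of Audiffren (2021).

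Let $\pi$ be the coordinatewise projection of $\mathbb R^d$ onto $\mathbb I$, and set $F(x)=\Psi(\pi(x))-\mu$. We write $z^+=\max(z,0)$, $z^-=\max(-z,0)$ and $\operatorname{sgn}0=0$. The set $\operatorname{Sgn}z$ is $\{\operatorname{sgn}z\}$ for $z\ne0$ and $[-1,1]$ for $z=0$. Smoothness is measured by

$$\omega(\rho)=\sup\{\|\Psi(s)-\Psi(s')\|_1:\|s-s'\|_\infty\le\rho\}.$$

**Assumption 1 (Competition).** For every $i$, each $\Psi_j$ with $j\neq i$ is non increasing in $s_i$, and $\sum_j\Psi_j$ is non decreasing in $s_i$.

It follows that $\Psi_i$ is non decreasing in $s_i$. For $d=1$ the assumption says nothing more.

**Remark 1 (Examples, lapses and guesses).** Suppose each trial draws non decreasing internal responses $V_1(s_1),\dots,V_d(s_d)$ from an arbitrary joint law. The observer reports those above a criterion, keeping only the largest if they exceed her capacity. This observer satisfies Assumption 1. So does the normalization model $\Psi_i=u_i(s_i)/(1+\sum_ju_j(s_j))$, for any non decreasing $u_i\ge0$. The assumption is preserved by mixtures, so unknown lapse and guess rates are allowed.

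We use Assumption 1 only through the following classical comparison principle (cf. Crandall & Tartar, 1980).

**Lemma 1.** *Let $x,y\in\mathbb R^d$.*

*(A) If $x_i\ge y_i$ for $i\in S$ and $x_i\le y_i$ for $i\notin S$, then $\sum_{i\in S}F_i(x)\ge\sum_{i\in S}F_i(y)$.*

*(B) If $\sigma_i\in\operatorname{Sgn}(x_i-y_i)$ for all $i$, then $\langle\sigma,F(x)-F(y)\rangle\ge0$.*

*Proof.* The sum $\sum_{j\in S}F_j$ is non increasing in the coordinates outside $S$. It equals $\sum_jF_j-\sum_{j\notin S}F_j$, so it is non decreasing in the coordinates in $S$. This proves (A). For $\sigma\in\{\pm1\}^d$, apply (A) to $\{i:\sigma_i=1\}$, and then to its complement with $x$ and $y$ exchanged. Every other permitted $\sigma$ is a convex combination of permitted sign vectors. □

**Reachability.** For tolerances $\tau\in\mathbb R_+^d$, define

$$\Delta=\inf_{s\in\mathbb I}\sum_i\big(\mu_i-\Psi_i(s)+\tau_i1_{s_i<1}\big)^+ +\inf_{s\in\mathbb I}\sum_i\big(\Psi_i(s)-\mu_i+\tau_i1_{s_i>0}\big)^+ .\tag{2}$$

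We call the target *reachable* if $\Psi(0,\dots,0)\le\mu\le\Psi(1,\dots,1)$ coordinatewise. In that case $\Delta=0$. We also have $\Delta=0$ if some $s,s'$ satisfy $\Psi(s)\le\mu-\tau$ and $\Psi(s')\ge\mu+\tau$. For every target,

$$\Delta\le\min_s\|\Psi(s)-\mu\|_1+2\|\tau\|_1.\tag{3}$$

## 3. Related Works

**Threshold estimation.** Model free methods for one threshold include DOS and its successor ZOOM (Audiffren, 2021; 2023). The problem is closely related to noisy binary search (Karp & Kleinberg, 2007; Gretta & Price, 2024) and to bisection methods for stochastic root finding (Frazier et al., 2019; Yu et al., 2025). Its minimax regret over monotone Hölder functions is of order $\sqrt{\log T/T}$ (Cheshire et al., 2020). Our bound does not improve on this when $d=1$. Letham et al. (2022) and Yu et al. (2025) also estimate level sets in several variables, but for one scalar response. Here $d$ coupled equations must hold together.

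**Stochastic root finding.** Averaged stochastic approximation is asymptotically efficient when the Jacobian at the root is stable (Polyak & Juditsky, 1992). Without such curvature, recursive regularization reaches residual $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-2})$ samples for gradients of convex functions (Allen-Zhu, 2018; Foster et al., 2019). Similar rates hold for operators that are monotone in the Euclidean sense (see Yoon & Loizou, 2026). These bounds scale with the total noise variance, which can be of order $d$ here. Moreover, Assumption 1 does not imply Euclidean monotonicity, as $\Psi(s)=\frac12(s_1,\,1-s_1+s_2/8)$ shows.

If each $\Psi_i$ is $L$-Lipschitz, then $x\mapsto x-F(x)/L$ is nonexpansive in $\ell_1$. For noisy nonexpansive maps, Bravo & Contreras (2024) obtain $\tilde{\mathcal O}(\epsilon^{-5})$ samples. Later work lowers the exponent under further conditions on the space or the oracle (Diakonikolas, 2026; Kaya et al., 2026). These general bounds depend polynomially on the distance to a solution, which is of order $d$ in our problem. With exact evaluations, Haslebacher et al. (2025) find fixed points of $\ell_1$ contractions with a number of queries quadratic in $d$ and logarithmic in the accuracy. We know of no earlier bound under Assumption 1 with rate $T^{-1/2}$ and polylogarithmic dependence on $d$.

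**Other related works.** For single choice experiments, Assumption 1 is the weak substitutes condition of demand inversion (Berry et al., 2013). Numerical inversion usually takes the choice model as known (e.g. Cotton, 2026).

PAD builds on several existing ideas. Its one-dimensional searches are variants of probabilistic bisection (Horstein, 1963; Burnashev & Zigangirov, 1974), with queries chosen as in defensive forecasting (Vovk et al., 2005). Nearly zero regret against one designated expert appears in Even-Dar et al. (2008) and Sani et al. (2014). The shrinking windows are a form of recursive regularization. What we add is a way to combine independent bisections through Lemma 1, and a friction argument that turns their joint guarantee into one for every coordinate.

## 4. Contributions

We first describe PAD together with the lemmas that explain it, and then state the regret bounds. Complete proofs are in Appendix A.

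### 4.1. PAD

PAD takes two positive integers, a depth $K$ and a number of phases $M$. Default values are given after Corollary 1. Set

$$q=\frac{10^7K^4M^3}{T},\quad \tau_i=\sqrt{q\mu_i}+q,\quad \varepsilon_i=\frac{\tau_i}{M},\quad \gamma_i=\frac{\varepsilon_i}{2^{11}K(\mu_i+\tau_i)},\quad n=\Big\lfloor\frac T{2KM}\Big\rfloor .\tag{4}$$

We assume throughout that $q\le1/4$, so that $\tau_i\le1$. Let

$$\eta=4^{-K},\qquad \varphi(z)=\max(-1,\min(1,z/\eta)),\qquad \xi=d\,2^{-K}+\omega(2^{-K}).$$

Thus $\varphi$ is a smoothed sign. The resolution error $\xi$ is used only in the analysis.

**One track.** A *track* searches one coordinate for $n$ rounds. It has a window $J=[c-3h,c+3h]$ with $2^{-K}\le h\le2^{K-1}$, an anchor $a\in\mathbb R$, and a rate $\gamma\in(0,1/10]$. Put $b=2^K/(\gamma n)$ if $a\in J$, and $b=0$ otherwise. The track keeps two positive functions on $J$, initially $u_1=v_1=1/(12h)$. In round $t$ it proposes the zero $x_t\in J$ of

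$$x\mapsto\int_{c-3h}^xu_t-\int_x^{c+3h}v_t+b\,\varphi(x-a).\tag{5}$$

This function is continuous and strictly increasing. It is negative at the left end of $J$ and positive at the right end, so $x_t$ is well defined. After receiving a feedback $g_t\in[-5,5]$, the track sets

$$u_{t+1}(z)=u_t(z)(1+\gamma g_t1_{z<x_t}),\qquad v_{t+1}(z)=v_t(z)(1-\gamma g_t1_{z>x_t}).$$

Both functions are piecewise constant, so a round costs $\mathcal O(n)$ arithmetic operations.

The next guarantee holds for arbitrary feedback, and hence whatever the other tracks do.

**Lemma 2.** *For every sequence $g_1,\dots,g_n\in[-5,5]$:*

*(A) if $a\in J$, then $\frac1n\sum_t\varphi(x_t-a)g_t\le2^{-K}$;*

*(B) if $|\theta-c|\le2h$, then $\frac1n\sum_t\varphi(x_t-\theta)g_t\le\frac{18K}{\gamma n}+\frac{30\gamma}n\sum_tg_t^-$.*

Part (A) says that comparison with the anchor is almost free. It will let us ignore the noise of all coordinates that do not need to move.

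**PAD strategy.** Each phase consists of $2K$ stages, in which the $d$ tracks share the same $n$ trials. In phase $m$, track $i$ receives

$$g_{t,i}=Y_{t,i}-\mu_i+m\varepsilon_i\operatorname{sgn}(x_{t,i}-a_i)+\frac{x_{t,i}-c_i}{h}\in[-5,5].\tag{6}$$

The last term is a *spring* that pulls toward the center of the window. It makes the tracks agree on one solution when many are nearly correct. The sign term is a *friction* that holds a coordinate at the previous phase's answer unless its error is large.

> **Algorithm 1** PAD
>
> **Parameters** $\mu$, $T$, $K$, $M$.
>
> **Initialization** $a\leftarrow(1/2,\dots,1/2)$.
>
> **For** $m=1,\dots,M$:
> 1. Set $c\leftarrow a$ and $h\leftarrow2^{K-1}$.
> 2. **For** $k=1,\dots,2K$:
>    - For each $i$, start a new track with window $[c_i-3h,c_i+3h]$, anchor $a_i$ and rate $\gamma_i$.
>    - For $t=1,\dots,n$: collect the proposals $x_t$, present $\pi(x_t)$, and give each track its feedback (6).
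>    - Set $\bar x\leftarrow\frac1n\sum_tx_t$, then $c\leftarrow(c+\bar x)/2$ and $h\leftarrow h/2$.
> 3. Set $a\leftarrow\pi(c)$.
>
> **Output** $\hat s=a$.

The intensities chosen for stimulus $i$ depend only on the past reports of stimulus $i$.

**Equilibrium of a stage.** Fix $m,a,c$ and $h>0$. Call a pair $(x,f)\in\mathbb R^d\times\mathbb R^d$ *admissible* if $f_i\in m\varepsilon_i\operatorname{Sgn}(x_i-a_i)$ for all $i$. Its *residual* is $F(x)+f+(x-c)/h$.

**Lemma 3.** *There is a unique admissible pair $(\theta,f)$ with zero residual, and $\|\theta-c\|_\infty\le2h$. Every admissible $(x,f')$ satisfies*

$$\|f'-f\|_1+\frac{\|x-\theta\|_1}h\le\Big\|F(x)+f'+\frac{x-c}h\Big\|_1 .\tag{7}$$

We call $(\theta,f)$ the equilibrium. Define the spring force, the set of displaced coordinates, and the error of the stage by

$$r=\frac{\theta-c}h,\qquad A=\{i:\theta_i\ne a_i\},\qquad e=\frac1{nh}\sum_{t=1}^n\|x_t-\theta\|_1 .$$

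When Lemma 2 is summed over the tracks, Lemma 1 shows that the interactions contribute with a favorable sign. This yields the following bound.

**Lemma 4.** *Conditionally on the history before the stage,*

$$\mathbb E(e)\le4\xi+\frac1{16K}\Big(\sum_{i\in A}\varepsilon_i+\|r\|_1\Big).$$

**Progress of a phase.** Let $a^m$ be the anchor after $m$ phases, and define its *excess*

$$X_m=\sum_i\big(|F_i(a^m)|-m\varepsilon_i\big)^+ .$$

Phase $m$ raises the friction of coordinate $i$ by $\varepsilon_i$. Displacing that coordinate therefore absorbs at least $\varepsilon_i$ of excess. By (7), competition can move excess between coordinates but cannot amplify it. So $\sum_{i\in A}\varepsilon_i$ is controlled by $X_{m-1}$, and the statistical error of a phase is proportional to the excess that remains.

**Lemma 5.** *Conditionally on the history before phase $m$,*

$$\mathbb E(X_m)\le\tfrac13\min\big(X_{m-1},\ \|\varepsilon\|_1+\Delta+4\xi\big)+\Delta+26K\xi .$$

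**Theorem 1 (Upper bound on simple regret).** *Under Assumption 1, for every target $\mu$ and all $K,M,T$ with $q\le1/4$, PAD satisfies*

$$\mathbb E\sum_{i=1}^d(\mathcal R_i-\tau_i)^+\le3^{-M}\|\tau\|_1+\tfrac32\Delta+40K\xi .$$

*Proof.* We show that $\mathbb E(X_m)\le3^{-m}\|\varepsilon\|_1+\frac32\Delta+39K\xi$ for $m\geq1$. For $m=1$, use the second argument of the minimum in Lemma 5. For the induction step, use the first. Finally, $X_M=\sum_i(\mathcal R_i-\tau_i)^+$. □

**Corollary 1.** *Suppose in addition that $|\Psi_i(s)-\Psi_i(s')|\le L\|s-s'\|_\infty^\alpha$ for all $i,s,s'$, with $L\ge1$ and $0<\alpha\le1$. Let $0<\delta\le1$ and $\alpha K\ge\log_2(dLT/\delta)$.*

*(A) If $\Delta=0$ and $3^M\ge d$, then $\mathbb E(\max_i\mathcal R_i)\le4\sqrt q$.*

*(B) If $\Delta=0$ and $3^M\ge dT/\delta$, then with probability at least $1-\delta$, $\mathcal R_i\le\sqrt{q\mu_i}+2q$ for all $i$.*

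*(C) For every target and every $M\ge1$,*

$$\mathbb E\sum_i\mathcal R_i\le\tfrac32\min_s\|\Psi(s)-\mu\|_1+5\sum_i(\sqrt{q\mu_i}+q).$$

*Proof.* We have $\xi\le2dL2^{-\alpha K}\le2\delta/T$, so $40K\xi\le\delta q/2$. For (A), use $\max_i\mathcal R_i\le\max_i\tau_i+X_M$ and $\tau_i\le\frac32\sqrt q$. For (B), $3^{-M}\|\tau\|_1\le\delta/T\le\delta q/2$, so Markov's inequality gives $\mathbb P(X_M>q)\le\delta$. For (C), use $\sum_i\mathcal R_i\le\|\tau\|_1+X_M$, inequality (3), and $q\le\|\tau\|_1$. □

As in DOS, a slightly superlogarithmic depth removes the need to know the smoothness. The choice $K=\lceil\log_2(dT)\log\log T\rceil$ meets the condition of Corollary 1, with $\delta=1/T$, whenever $T\ge L$ and $\log\log T\ge3/\alpha$. With $M=\lceil\log_3(3d)\rceil$, part (A) gives (1). If $q>1/4$, that bound holds for any output.

For single choice experiments, where $\sum_i\mu_i\le1$, part (C) matches any attainable distribution of responses within $\tilde{\mathcal O}(\sqrt{d/T})$ in total variation.

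### 4.2. Lower bounds

**Comparison with model based methods.** Knowing the shape of $\Psi$, and knowing that the stimuli do not interact, improves the worst case by logarithmic factors at most.

**Proposition 1.** *Let $0<\mu_i\le1/2$ and $\beta_i=\min(\mu_i,\sqrt{\mu_i/T})$. Draw $\sigma$ uniformly from $\{\pm1\}^d$, and let*

$$\Psi_i(s)=\mu_i(s_i+\tfrac12)+\sigma_i\beta_i/4,$$

*with independent reports. Then every agent has $\mathbb E(\mathcal R_i)\ge\beta_i/120$ for all $i$. If $\sum_i\mu_i\le1/2$, the same holds for single choice reports.*

These functions satisfy Assumption 1, and their target is reachable. Hence, for targets with $1/T\le\mu_i\le1/2$, the rate in Corollary 1(B) and the error term in (C) are optimal up to logarithms. So is (A) in the worst case over targets.

**The cost of masking.** Assumption 1 allows a stimulus to take reports from the others, but not to suppress more than it gains. Without this restriction, no bound like (1) is possible.

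**Proposition 2.** *Let $w=2\lceil\log_2(2d^2)\rceil$, $T<\lfloor d/w\rfloor$ and $\mu=(1/2,\dots,1/2)$. For every agent, even one who observes $\Psi(s_t)$ exactly, there is a $\Psi$ such that:*

- *each $\Psi_i$ is increasing in $s_i$, non increasing in the other intensities, and $2w$-Lipschitz for $\|\cdot\|_\infty$;*
- *the target is reachable;*
- *$\mathbb P(\max_i\mathcal R_i>1/8)\ge1/2$.*

## 5. Discussion

DOS showed that monotonicity can replace a model when one threshold is sought. Theorem 1 shows that competition does the same for any number of interacting thresholds, with nearly the same number of trials. By Proposition 2, the condition on the total number of reports separates a polylogarithmic cost in $d$ from an almost linear one.

The result has three limitations. First, we need smoothness on the whole domain, whereas DOS needs it only at the threshold. Second, the optimal powers of the logarithms remain open. Third, the constants in (4) were chosen to keep the proofs short, and they give no guarantee at budgets of a few hundred trials. We report no experiments, and a practical version of PAD would need separate tuning.

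## A. Technical Proofs

PAD is a deterministic function of finitely many binary reports. Every random variable in its analysis therefore takes finitely many values.

### Proof of Lemma 2

Let $W_t=\int_J(u_t+v_t)$, so that $W_1=1$ and $W_t>0$. Since $x_t$ is a zero of (5),

$$W_{t+1}-W_t=\gamma g_t\Big(\int_{c-3h}^{x_t}u_t-\int_{x_t}^{c+3h}v_t\Big)=-\gamma b\,\varphi(x_t-a)g_t .$$

Hence $W_{n+1}=1-\gamma b\sum_t\varphi(x_t-a)g_t$. Positivity of $W_{n+1}$ gives (A). Whether or not $a\in J$, we also get $W_{n+1}\le1+5\cdot2^K\le6\cdot2^K$.

For (B), let $\zeta$ be uniform on $[\theta-\eta,\theta+\eta]$. This interval lies in $J$ because $\eta\le h$. By Jensen's inequality,

$$\mathbb E_\zeta\log\big(12h\,u_{n+1}(\zeta)\big)\le\log\frac{6hW_{n+1}}\eta\le\log(18\cdot16^K)\le6K,$$

and the same holds for $v_{n+1}$. Let $p_t=\mathbb P(\zeta<x_t)=(1+\varphi(x_t-\theta))/2$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

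$$\sum_tp_t(g_t-\gamma g_t^2)\le\frac{6K}\gamma,\qquad \sum_t(1-p_t)(-g_t-\gamma g_t^2)\le\frac{6K}\gamma .$$

Now $g_t^2\le5|g_t|=5g_t+10g_t^-$. With $U=6K/\gamma+10\gamma\sum_tg_t^-$, this gives

$$(1-5\gamma)\sum_tp_tg_t\le U,\qquad -(1+5\gamma)\sum_t(1-p_t)g_t\le U .$$

Since $\gamma\le1/10$, we conclude that $\sum_t(2p_t-1)g_t\le2U+U$, which is (B). □

### Proof of Lemma 3

A point $x$ belongs to an admissible pair with zero residual exactly when, for all $i$,

$$x_i=a_i+\operatorname{sgn}(y_i)\big(|y_i|-hm\varepsilon_i\big)^+,\qquad\text{where } y=c-a-hF(x).$$

The right side is a continuous function of $x$ with bounded range. Brouwer's theorem gives a solution $\theta$, with an associated $f$. Moreover, $|\theta_i-c_i|=h|F_i(\theta)+f_i|\le2h$.

Let $(x,f')$ be admissible. Set $\sigma_i=\operatorname{sgn}(x_i-\theta_i)$ if $x_i\ne\theta_i$, and $\sigma_i=\operatorname{sgn}(f_i'-f_i)$ otherwise. Since $\operatorname{Sgn}$ is monotone, $\sigma_i(f'_i-f_i)=|f'_i-f_i|$ in both cases. The residual of $(x,f')$ equals

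$$\big(F(x)-F(\theta)\big)+(f'-f)+(x-\theta)/h .$$

Taking its inner product with $\sigma$ and applying Lemma 1(B) gives (7). Uniqueness follows from (7). □

### Proof of Lemma 4

Condition on the history before the stage. This fixes $\theta$, $f$, $r$ and $A$. Let

$$\Sigma=\frac1n\sum_t\sum_i\varphi(x_{t,i}-\theta_i)\,g_{t,i}.$$

*Lower bound on $\Sigma$.* The proposal $x_t$ is determined before $Y_t$ is drawn. By the equilibrium equation, the conditional mean of $g_{t,i}$ is $G_i(x_t)$, where

$$G_i(x)=\big(F_i(x)-F_i(\theta)\big)+\big(m\varepsilon_i\operatorname{sgn}(x_i-a_i)-f_i\big)+\frac{x_i-\theta_i}h .$$

We multiply by $\varphi(x_i-\theta_i)$, sum over $i$, and treat the three terms in turn.

Let $\zeta$ be uniform on $\theta+[-\eta,\eta]^d$, so that $\mathbb E_\zeta\operatorname{sgn}(x_i-\zeta_i)=\varphi(x_i-\theta_i)$. By Lemma 1(B), the first term contributes

$$\mathbb E_\zeta\langle\operatorname{sgn}(x-\zeta),F(x)-F(\zeta)\rangle+\mathbb E_\zeta\langle\operatorname{sgn}(x-\zeta),F(\zeta)-F(\theta)\rangle\ge-\omega(\eta).$$

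The second term contributes a non negative amount, because $\operatorname{Sgn}$ is monotone. The third contributes at least $(\|x-\theta\|_1-d\eta)/h$, because $z\varphi(z)\ge|z|-\eta$. Since $\eta/h\le2^{-K}$,

$$\mathbb E(\Sigma)\ge\mathbb E(e)-\xi .\tag{8}$$

*Upper bound on $\Sigma$.* If $i\notin A$, then $a_i=\theta_i$ lies in the window of track $i$. By Lemma 2(A), these coordinates contribute at most $d2^{-K}\le\xi$ in total.

For $i\in A$ we apply Lemma 2(B). Since $Y_{t,i}\ge0$,

$$g_{t,i}^-\le\mu_i+\tau_i+|r_i|+|x_{t,i}-\theta_i|/h .$$

By (4), $30\gamma_i(\mu_i+\tau_i)\le\varepsilon_i/(64K)$ and $30\gamma_i\le1/(64K)$. We also have $n\ge T/(4KM)$ and $q(\mu_i+\tau_i)\le\tau_i^2=M^2\varepsilon_i^2$, so

$$\frac{18K}{\gamma_in}\le\frac{18\cdot2^{13}K^3M(\mu_i+\tau_i)}{\varepsilon_iT}\le\frac{18\cdot2^{13}}{10^7}\,\frac{\varepsilon_i}K\le\frac{\varepsilon_i}{64K}.$$

Therefore, for every sequence of reports,

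$$\Sigma\le\xi+\frac1{32K}\sum_{i\in A}\varepsilon_i+\frac{\|r\|_1+e}{64K}.$$

Take expectations, combine with (8), and use $1-1/(64K)\ge1/2$. □

### Proof of Lemma 5

Condition on the history before phase $m$, and write $a=a^{m-1}$. We index the quantities of stage $k$ by $k$, so that $c_1=a$ and $h_k=2^{K-k}$. Lemma 3 also defines $\theta_k,f_k,r_k$ for $k=2K+1$, from the final values of $c$ and $h$. Let $D=\sum_{k=1}^{2K}e_k$.

**Step 1: the initial spring force.** We claim that

$$\|r_1\|_1\le\Delta+4d2^{-K}.\tag{9}$$

In this step we drop the stage index. Fix $s\in\mathbb I$ and let $S=\{i:\theta_i>s_i\}$. If $i\in S$ and $s_i=1$, then $\theta_i>a_i$, so $f_i\ge0$. Thus $f_i\ge-\tau_i1_{s_i<1}$ for all $i\in S$. By Lemma 1(A),

$$\sum_{i\in S}r_i=-\sum_{i\in S}\big(F_i(\theta)+f_i\big)\le\sum_{i\in S}\big(\mu_i-\Psi_i(s)+\tau_i1_{s_i<1}\big).$$

Recall that $c=a\in\mathbb I$. For $i\in S$ we have $\theta_i>0$, so $r_i^+\le r_i+1/h$. For $i\notin S$ we have $\theta_i\le1$, so $r_i^+\le1/h$. Hence $\sum_ir_i^+$ is at most the first infimum in (2) plus $d/h$. The symmetric argument, with $S=\{i:\theta_i<s_i\}$, bounds $\sum_ir_i^-$ by the second infimum plus $d/h$. Since $h=2^{K-1}$, this proves (9).

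**Step 2: halving the window.** The update of $c$ and $h$ gives, for all $x$,

$$\frac{x-c_{k+1}}{h_{k+1}}=\frac{x-c_k}{h_k}+\frac{x-\bar x_k}{h_k}.$$

The pair $(\theta_k,f_k)$ is admissible at stage $k+1$, where its residual is therefore $(\theta_k-\bar x_k)/h_k$. This vector has $\ell_1$ norm at most $e_k$, by convexity. By (7),

$$\|f_{k+1}-f_k\|_1+\|\theta_{k+1}-\theta_k\|_1/h_{k+1}\le e_k .$$

Since $r_{k+1}-r_k=(\theta_{k+1}-\theta_k)/h_{k+1}+(\theta_k-\bar x_k)/h_k$, it follows that

$$\|f_{k+1}-f_k\|_1+\|r_{k+1}-r_k\|_1\le2e_k .\tag{10}$$

**Step 3: few coordinates move.** Let $f_{0,i}$ be the point of $[-(m-1)\varepsilon_i,(m-1)\varepsilon_i]$ closest to $-F_i(a)$. The pair $(a,f_0)$ is admissible, and its residual at stage 1 has norm $X_{m-1}$. By (7), $\|f_1-f_0\|_1+\|r_1\|_1\le X_{m-1}$. With (10), we get for every $k$

$$\|f_k-f_0\|_1+\|r_k\|_1\le X_{m-1}+2D .$$

If $i\in A_k$, then $|f_{k,i}|=m\varepsilon_i$, and so $|f_{k,i}-f_{0,i}|\ge\varepsilon_i$. Thus $\sum_{i\in A_k}\varepsilon_i\le\|f_k-f_0\|_1$.

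We also have the direct bounds $\sum_{i\in A_k}\varepsilon_i\le\|\varepsilon\|_1$ and, by (9) and (10), $\|r_k\|_1\le\Delta+4\xi+2D$. Set $V=\min(X_{m-1},\|\varepsilon\|_1+\Delta+4\xi)$, which is fixed by the conditioning. We have shown that, for every sequence of reports and every $k$,

$$\sum_{i\in A_k}\varepsilon_i+\|r_k\|_1\le V+2D .$$

Summing Lemma 4 over the $2K$ stages, with the tower rule, gives $\mathbb E(D)\le8K\xi+(V+2\mathbb E(D))/8$. Hence

$$2\,\mathbb E(D)\le V/3+22K\xi .\tag{11}$$

**Step 4: the new anchor.** Let $k=2K+1$. Then $F(a^m)=F(c_k)$, and $\|c_k-\theta_k\|_\infty\le2h_k=2^{-K}$ by Lemma 3. Moreover, $F(\theta_k)=-f_k-r_k$ with $|f_{k,i}|\le m\varepsilon_i$. Using (9) and (10),

$$X_m\le\omega(2^{-K})+\|r_k\|_1\le\Delta+4\xi+2D .$$

Taking expectations and applying (11) proves the lemma. □

### Proof of Proposition 1

We have $\mu_i/4\le\Psi_i\le7\mu_i/4$. Fix $i$ and all signs other than $\sigma_i$. Let $\mathbb P_\pm$ be the laws of the experiment for $\sigma_i=\pm1$.

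Changing $\sigma_i$ moves probability $\beta_i/2$ between two outcomes. For independent reports, these are the two values of $Y_{t,i}$. For single choice reports, they are report $i$ and the empty report. In both cases the two outcomes have probabilities at least $\mu_i/4$ and $1/8$. Bounding the Kullback–Leibler divergence of each round by the $\chi^2$ divergence, the chain rule gives

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le T\,\frac{\beta_i^2}4\Big(\frac4{\mu_i}+8\Big)\le\frac{2T\beta_i^2}{\mu_i}\le2 .$$

The Bretagnolle–Huber inequality (see Tsybakov, 2009, Chapter 2) states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_+,\mathbb P_-))$ for every event $E$. Take $E=\{\hat s_i\ge1/2\}$. Then $\mathcal R_i\ge\beta_i/4$ on $E$ when $\sigma_i=1$, and on $E^c$ when $\sigma_i=-1$. Averaging over $\sigma$ gives $\mathbb E(\mathcal R_i)\ge\beta_i\exp(-2)/16\ge\beta_i/120$. □

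### Proof of Proposition 2

We hide a chain of keys of which only one can be learned per trial, a standard device in parallel lower bounds (cf. Nemirovski, 1994).

Let $N=\lfloor d/w\rfloor$, and split the first $Nw$ coordinates into blocks $s^1,\dots,s^N$ of length $w$. On the remaining coordinates set $\Psi_i(s)=s_i$. Let $\mathcal Z$ be the set of binary strings of length $w$ with exactly $w/2$ ones. Then $|\mathcal Z|\ge2^{w/2}\ge2d^2$. Draw $z^1,\dots,z^N$ independently and uniformly from $\mathcal Z$.

Write $[\cdot]$ for clipping to $[0,1]$, and set $y^j(s)=[2s^j-\frac12]$ coordinatewise. Define $H^1=z^1$ and, for $j\ge2$,

$$H^j_i(s)=\Big[\tfrac12+\sum_ly_l^{j-1}(s)-\tfrac w2+\big(z_i^j-\tfrac12\big)\big(1-\|y^{j-1}(s)-z^{j-1}\|_1\big)^+\Big].\tag{12}$$

On block $j$, let $\Psi^j(s)=\frac12(1+s^j-H^j(s))$.

The last term in (12) is $\frac12$-Lipschitz in each $y^{j-1}_l$. Hence $H_i^j$ is non decreasing, depends only on block $j-1$, and is $3w$-Lipschitz for $\|\cdot\|_\infty$. This gives the stated monotonicity and Lipschitz properties. The target is reachable because $H^j$ takes values in $[0,1]^w$.

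Suppose that $\max_i\mathcal R_i\le1/8$. Then $\|\hat s^j-H^j(\hat s)\|_\infty\le1/4$ for all $j$. Thus $H^j(\hat s)=z^j$ implies $y^j(\hat s)=z^j$, which in turn implies $H^{j+1}(\hat s)=z^{j+1}$. By induction, $y^N(\hat s)=z^N$.

Regard $\hat s$ as the query $s_{T+1}$. Call query $t$ *lucky* if $\|y^j(s_t)-z^j\|_1<1$ for some $j\ge t$. Since $T+1\le N$, regret at most $1/8$ requires a lucky query.

Consider a modified experiment in which, at round $t$, the last term of (12) is deleted for all $j>t$. With the same keys and the same internal randomness, the two experiments make the same queries up to and including the first lucky one. In the modified experiment, the answer at round $t$ involves only $z^1,\dots,z^t$. So $s_t$ is independent of $z^t,\dots,z^N$.

Distinct strings of $\mathcal Z$ are at $\ell_1$ distance at least 2, so $y^j(s_t)$ is at distance less than 1 from at most one of them. A union bound over $t$ and $j$ shows that a lucky query occurs with probability at most $N^2/|\mathcal Z|\le1/2$. This bound holds on average over the keys, and hence for some fixed choice of them. □
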